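# Optimal and adaptive estimation of quantiles from a noiseless random sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have a known, smooth and positive density on $[0,1]^d$, $d\ge 2$, and set $Y=m(X)$, where $m$ has Hölder smoothness $p>1$. We determine the minimax rate for estimating a quantile of $Y$ from $n$ independent copies of $(X,Y)$, assuming that the quantile is a regular value of $m$ on the cube and on its faces. The rate is
$$\min\left\{(\tau_n/n)^{1/2},\ (\tau_n^2/n)^{p/(2p+1)}\right\},$$
where $\tau_n=n^{-p/d}$ for $d\ge3$ and $\tau_n=n^{-p/2}(\log n)^{-1/2}$ for $d=2$. It is polynomially faster than the surrogate rate $n^{-p/d}$, and it changes its form at $d=p(2p-1)$. One estimate, which does not use $p$, attains this rate for every $p>1$, up to a constant if $d\geq 3$ and up to a factor $\sqrt{\log n}$ if $d=2$. It converges faster than $1/n$ whenever $2p^2>d(p+1)$. A non-sequential design containing close pairs of points does polynomially better than the independent sample. Finally, we find up to logarithmic factors the shortest length, at smoothness $p$, of a confidence interval which remains valid at a smoothness $s\in(1,p]$.

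*AMS classification:* Primary 62G05; secondary 62G15, 62G20.

*Key words and phrases:* Adaptation, confidence interval, minimax lower bound, quantile estimation, surrogate model.

## 1 Introduction

Fix $\alpha\in(0,1)$ and consider a real random variable $Y$ with cumulative distribution function (cdf.) $G$ and $\alpha$-quantile
$$q=\min\{y\in\mathbb R: G(y)\ge\alpha\}.$$
If $Y$ has a positive continuous density near $q$, the empirical $\alpha$-quantile $\tilde q_n$ of $n$ independent observations has an error of order $n^{-1/2}$.

In a simulation model one knows more. Here $Y=m(X)$, where the input $X$ has a known distribution on $\mathbb R^d$ and $m$ is a smooth function whose evaluation is expensive. Our data are
$$\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\},\qquad Y_i=m(X_i), \tag{1}$$
with independent copies $X_i$ of $X$. We ask how accurately $q$ can be estimated from (1), whether this requires knowledge of the smoothness $p$ of $m$, and whether the accuracy can be certified from the data.

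Several methods improve on $\tilde q_n$. Surrogate estimates replace $m$ by an approximation $m_n$ and compute the quantile of $m_n(X)$. Up to logarithms they achieve the rate $n^{-p/d}$ (Enss et al. (2016)). Kohler and Krzyżak (2018) select the surrogate by its maximal error on a test sample and obtain this rate without knowing $p$, apart from an additional term $\log(n)/n$. In Remark 4 of their preprint they ask for adaptive surrogate estimates which are faster than $1/n$. The surrogate can also serve as a control variate (Hesterberg and Nelson (1998), Cannamela, Garnier and Iooss (2008)), or it can guide importance sampling. In the latter way Kohler, Krzyżak and Walk (2014) obtain $n^{-(p+d)/(2d)}$ up to logarithms for $p\le d$; see also Kohler and Tent (2020). Importance sampling chooses new points according to earlier function values, so it cannot be applied to (1).

For the mean of $Y$ the optimal rate is $n^{-1/2-p/d}$, and independent points are as good as any others (Krieg, Novak and Sonnleitner (2022)). For regression with noise of fixed size, Chen and Gao (2025) find the rate $n^{-p/(2p+1)}$ for the probability of a set bounded by a regular level surface, if $p$ is large enough.

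In this paper we answer the three questions above for $d\geq 2$, $p>1$, a smooth positive input density on a cube, and a regular level $q$. For $d\ge3$ the minimax rate is $n^{-\theta(p)}$, where
$$\theta(p)=\max\left\{\frac{p+d}{2d},\ \frac pd\cdot\frac{2p+d}{2p+1}\right\}. \tag{2}$$
For $d=2$ it is smaller by a power of $\log n$, which we identify. For $d\geq 3$ adaptation to $p$ costs only a constant, whereas for pointwise estimation with noise it costs a logarithm (Lepski (1990)). Under our assumptions, which are stronger than theirs, this answers the question of Kohler and Krzyżak. In contrast to the case of the mean, independent points are polynomially suboptimal even among non-sequential designs. Confidence intervals can adapt fully, up to logarithms, exactly when $p(2p-1)\le d$.

The rate has the following explanation. The part of $m$ which the sample cannot resolve has size $n^{-p/d}$ and acts like noise. It can conceal a deformation of $m$ along the level set which is much thinner than the spacing of the sample. Close pairs of points partly cancel this noise, and an independent sample contains enough of them to affect the rate only if $d=2$.

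Several of our tools are known. The surrogate is a dyadic version of the one in Krieg, Novak and Sonnleitner (2022). Smoothing of a surrogate-corrected quantile equation appears in Takeishi, Ding and He (2026), where it serves computation and coverage. We select by Lepski's method in the form of Goldenshluger and Nemirovski (1997). The lower bound uses two fuzzy hypotheses and the cosine prior familiar from the van Trees inequality (cf. Tsybakov (2009)). Our confidence interval builds on the maximal test error of Kohler and Krzyżak (2018).

Our notation is as follows. We write $x=(x^{(1)},\dots,x^{(d)})$, $\|x\|$ for the Euclidean norm and $I_A$ for an indicator. For $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$, $\|m\|_{C^p}$ is the maximum of the supremum norms of all partial derivatives of order at most $k$ and of the $\beta$-Hölder constants of those of order $k$. We write $q(m)$ for $q$ if $m$ varies. We say that $Z_n=O_{\mathbf P}(a_n)$ uniformly on $\mathcal F$ if
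$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{m\in\mathcal F}\mathbf P\{Z_n>A\,a_n\}=0.$$

Section 2 states the results, Section 3 compares the rates, and Section 4 contains the proofs.

## 2 Main results

### 2.1 A lower bound

From now on $d\ge2$, and $X$ has a known density $f$ on $[0,1]^d$ which is positive and infinitely differentiable on the closed cube. Integrals of known functions with respect to $\mathbf P_X$ need no evaluation of $m$ and are treated as exact.

For $p>1$ and $C\ge1$ let $\mathcal F(p,C)$ consist of all $m:[0,1]^d\to\mathbb R$ with $\|m\|_{C^p}\le C$ and
$$|m(x)-q(m)|\le \frac1C\quad\Longrightarrow\quad\max_{1\le i\le d}x^{(i)}(1-x^{(i)})\,|\partial_i m(x)|\ge\frac1C. \tag{3}$$
By compactness, (3) holds for some $C$ exactly when $q(m)$ is a regular value of $m$ on the open cube and on each open face, and is not attained at a vertex.

Set $h=n^{-1/d}$. Let $L_n=\log n$ if $d=2$ and $L_n=1$ if $d\ge3$, and put $\tau_n=h^p/\sqrt{L_n}$. For $1<s\le p$ define
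$$b_n(p,s)=\max\left\{\tau_n,\ (\tau_n^2/n)^{1/(2s+1)}\right\},$$
$$r_n(p,s)=\frac{\tau_n}{\sqrt{n\,b_n(p,s)}}=\min\left\{(\tau_n/n)^{1/2},\ (\tau_n^2/n)^{s/(2s+1)}\right\}.$$
With $\gamma=\min\{p-1,(d-1)/(2p+1)\}>0$ we have, for $n\ge 3$,
$$b_n(p,s)\le h^{1+\gamma},\qquad r_n(p,s)\le b_n(p,s)^s. \tag{4}$$
We abbreviate $b_n=b_n(p,p)$ and $r_n(p)=r_n(p,p)$. For $d\ge3$ we have $r_n(p)=n^{-\theta(p)}$.

**Theorem 1.** *Let $p>1$ and let $C$ be sufficiently large, depending on $d,p,f,\alpha$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat q_n}\ \sup_{m\in\mathcal F(p,C)}\mathbf P\{|\hat q_n-q(m)|\ge c\,r_n(p)\}\ge\frac13,$$
*where the infimum is over all estimates based on (1).*

### 2.2 An adaptive estimate

Let $\mathcal I_1,\mathcal I_2,\mathcal I_3$ be disjoint subsets of $\{1,\dots,n\}$ of size $n_1=\lfloor n/3\rfloor$.

We first define a surrogate of degree $k\in\mathbb N$. Choose $N=N(k,d)$ with the following property: if a set meets each of the $N^d$ congruent subcubes of a cube, then the supremum norm on the cube of any polynomial of degree at most $k$ is at most twice its supremum norm on that set. Such an $N$ exists by equivalence of norms.

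Call a dyadic cube in $[0,1]^d$ *filled* if each of its $N^d$ subcubes contains some $X_i$ with $i\in\mathcal I_1$. Given $x$, take the smallest filled dyadic cube of side at least $h$ which contains $x$, and let $H(x)$ be its side. Let $P_x$ be the least squares polynomial of degree at most $k$ fitted to the first observation from $\mathcal I_1$ in each subcube. If there is no such cube, set $P_x=0$ and $H(x)=2$. The surrogate is
$$m_n(x)=P_x(x).$$
It is a polynomial on every dyadic cube of side at most $h$.

Let $K$ be a bounded function supported in $[-1,1]$ with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le k$. Put $\Phi_b(v)=\int_{-\infty}^{v/b}K(u)\,du$ for $b>0$ and $\Phi_0(v)=I_{\{v\ge0\}}$. We estimate $G$ by
$$\hat G_{k,b}(y)=\int\Phi_b(y-m_n)\,d\mathbf P_X+\frac1{n_1}\sum_{i\in\mathcal I_2}\big(\Phi_b(y-Y_i)-\Phi_b(y-m_n(X_i))\big).$$
This function need not be monotone. We therefore invert an estimate $\hat G$ on a grid of width $w>0$:
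$$\hat q[\hat G,w]=\min\{y\in w\mathbb Z:\ y\ge\tilde q_n-n^{-1/4},\ \hat G(y)\ge\alpha\}.$$
The minimum exists because all our estimates of $G$ equal $1$ for large $y$.

For $j=0,\dots,\lceil\log^2n\rceil$ set $s_j=1+j/\log n$, $w_j=n^{-\theta(s_j)}$ and
$$b^{(j)}=\begin{cases}0,& s_j(2s_j-1)\le d,\\ h^{(2s_j+d)/(2s_j+1)},&\text{otherwise},\end{cases}\qquad \hat q_{n,j}=\hat q\big[\hat G_{\lceil s_j\rceil,b^{(j)}},w_j\big].$$
Let $\hat\jmath$ be the largest $j$ for which the intervals $[\hat q_{n,i}-2w_i,\hat q_{n,i}+2w_i]$, $i\le j$, have a common point. Our estimate is $\hat q_n=\hat q_{n,\hat\jmath}$. It uses neither $p$ nor $C$.

**Theorem 2.** *For every $p>1$ and $C\ge1$,*
$$|\hat q_n-q(m)|=O_{\mathbf P}\big(n^{-\theta(p)}\big)\quad\text{uniformly on }\mathcal F(p,C).$$

**Remark 1.** By Theorem 1 this is optimal for $d\ge3$, and within a factor $\sqrt{\log n}$ of optimal for $d=2$. The selection needs no logarithmic safety factor, because a candidate which underestimates $p$ has a better surrogate than it expects.

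### 2.3 Estimates based on close pairs

Here $p$ is known and $k=\lceil p\rceil$. An observation at a point $z$ near $x$ improves the prediction of $m(x)$ to
$$m_n(x|z)=P_x(x)+m(z)-P_x(z).$$
For given $y$ and $b>0$ put $\rho=(h^2b)^{1/3}$ and
$$U(x,z)=\Phi_b(y-m(x))-\Phi_b(y-m_n(x|z)),$$
$$V(x,z)=\Phi_b(y-m_n(x|z))-\Phi_b(y-m_n(x)).$$
Let $\kappa\ge0$ be a weight with $\int\kappa(x,z)\,\mathbf P_X(dz)=1$ for all $x$, and define
$$\tilde G(y)=\int\Phi_b(y-m_n)\,d\mathbf P_X+\frac1{n_1}\sum_{j\in\mathcal I_2}\int\kappa(x,X_j)V(x,X_j)\,\mathbf P_X(dx)+\bar U+\bar D. \tag{5}$$
Here $\bar D=n^{-1}\sum_{i\in\mathcal I_2}(n/n_1)(\Phi_0-\Phi_b)(y-Y_i)$ if $b_n=\tau_n$, and $\bar D=0$ otherwise. We use two choices of $b$, $\kappa$ and $\bar U$.

(a) *Independent sample, $d=2$.* Take $b=b_n$, let $\kappa(x,\cdot)$ be proportional to $\|x-\cdot\|^{-2}I_{\{\rho\le\|x-\cdot\|\le h\}}$, and set
$$\bar U=\frac1{n_1^2}\sum_{i\in\mathcal I_3}\sum_{j\in\mathcal I_2}\kappa(X_i,X_j)U(X_i,X_j).$$

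(b) *Paired design, $d\ge2$.* Take $b=b_nh^{\gamma/3}$ and let $\kappa(x,\cdot)$ be proportional to $I_{\{\|x-\cdot\|\le\rho\}}$. Replace the third block of the sample by $\lfloor n_1/2\rfloor$ independent pairs with distribution $\kappa(x,z)\mathbf P_X(dx)\mathbf P_X(dz)$, and let $\bar U$ be the average of $U$ over these pairs. Compute $\tilde q_n$ from the first block. This design has at most $n$ points, all drawn before $m$ is evaluated.

**Theorem 3.** *Let $p>1$ and $C\ge1$. Set $w=r_n(p)$ in case (a) and $w=r_n(p)\,h^{\gamma/7}$ in case (b). In both cases*
$$|\hat q[\tilde G,w]-q(m)|=O_{\mathbf P}(w)\quad\text{uniformly on }\mathcal F(p,C).$$

**Corollary 1.** *For $d\ge2$, $p>1$ and sufficiently large $C$, the minimax rate in probability on $\mathcal F(p,C)$ for the data (1) is $r_n(p)$. A non-sequential random design achieves a polynomially faster rate.*

**Proof.** Combine Theorems 1, 2 and 3. □

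### 2.4 Confidence intervals

Suppose that only smoothness $s$ can be guaranteed, while $m$ actually has smoothness $p\ge s$. The next result shows that the best length of a valid interval is, up to logarithms,
$$\Delta_n(p,s)=\max\left\{r_n(p,s),\ n^{-(d+s-1)/d}\right\}.$$

Fix $s>1$ and an integer $k\ge s$. Using the surrogate of degree $k$, set
$$\hat\beta=n^{-k}+\max_{i\in\mathcal I_3}|Y_i-m_n(X_i)|,\qquad \hat b=\max\left\{\hat\beta,(\hat\beta^2/n)^{1/(2s+1)}\right\},$$
$$\hat w=(\log n)^{s+4}\left(\hat\beta\big/\sqrt{n\hat b}+h^{s-1}/n\right).$$
Let $\hat G=\hat G_{k,0}$ if $\hat b=\hat\beta$, and $\hat G=\hat G_{k,\hat b}$ otherwise. Let $\hat J_n$ be the closed interval with centre $\hat q[\hat G,\hat w]$ and length $|\hat J_n|=4\hat w$.

**Theorem 4.** *Let $1<s\le p$.*

*(i) Let $\delta\in(0,1/2)$ and let $C$ be sufficiently large. There is $c>0$ such that any intervals $J_n$ based on (1) with*
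$$\liminf_{n\to\infty}\inf_{m\in\mathcal F(s,C)}\mathbf P\{q(m)\in J_n\}\ge1-\delta$$
*satisfy*
$$\liminf_{n\to\infty}\sup_{m\in\mathcal F(p,C)}\mathbf P\{|J_n|\ge c\,\Delta_n(p,s)\}\ge\tfrac12-\delta.$$

*(ii) For every $C\ge1$ we have $\mathbf P\{q(m)\in\hat J_n\}\to1$ uniformly on $\mathcal F(s,C)$. If $p\le k$, then uniformly on $\mathcal F(p,C)$*
$$\mathbf P\big\{|\hat J_n|\le(\log n)^{p+s+5}\Delta_n(p,s)\big\}\to1 .$$

**Remark 2.** Let $s<p$. If $p(2p-1)\le d$, then $\Delta_n(p,s)$ and $r_n(p)$ agree up to logarithms, so the optimal accuracy can be certified. If $p(2p-1)>d$, then $\Delta_n(p,s)$ is polynomially larger than $r_n(p)$. In both cases it is polynomially smaller than $r_n(s)$. For a density at a point no such gain is possible (Low (1997)).

## 3 Comparison of the rates

Table 1 lists the exponents $a$ in the error bounds $n^{-a}$ for the surrogate estimate, the unsmoothed control variate estimate (Lemma 3 below with $b=0$), and the estimate of Theorem 2. These are asymptotic values. We have not studied the finite sample behaviour.

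| $d$ | $p$ | surrogate | control variate | optimal |
|---|---|---|---|---|
| 4 | 2 | 0.50 | 0.75 | 0.80 |
| 4 | 3 | 0.75 | 0.88 | 1.07 |
| 4 | 6 | 1.50 | 1.25 | 1.85 |
| 10 | 2 | 0.20 | 0.60 | 0.60 |
| 10 | 6 | 0.60 | 0.80 | 1.02 |

Table 1: The exponents $p/d$, $(p+d)/(2d)$ and $\theta(p)$, rounded.

## 4 Proofs

The letter $c$ denotes positive constants which may change from line to line and do not depend on $n$ or on the member of the function class. We always take $n$ sufficiently large, uniformly in that member.

### 4.1 Auxiliary results

For given $y$ write $\omega_b(x)=1/(b+|m(x)-y|)$.

**Lemma 1.** *There are $\eta,c>0$ such that every $m\in\mathcal F(p,C)$ has the following properties. On $[q-\eta,q+\eta]$ we have $\|G\|_{C^p}\le c$ and $G'\ge1/c$; in particular $G(q)=\alpha$. For $|y-q|\le\eta/2$, $0<b\le1/2$ and each cube $Q$ of side $t\le\eta$,*
$$\int\omega_b^2\,d\mathbf P_X\le\frac cb,\qquad\int\omega_b\,d\mathbf P_X\le c\log\frac1b,\qquad\int_Q\omega_b\,d\mathbf P_X\le c\,t^{d-1}\log\frac1b. \tag{6}$$

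**Proof.** Choose $0<\delta<1/C^2$ such that each $\partial_im$ varies by at most $1/(2C)$ between points at distance at most $\delta$ in the maximum norm. Put $\eta=\delta/(2C(2+dC))$. Suppose $|m(x_0)-q|\le\eta$, and take $i$ from (3). Then $x_0^{(i)}\in(\delta,1-\delta)$, and $|\partial_im|\ge1/(2C)$ on
$$B(x_0)=\{x\in[0,1]^d:\ |x^{(i)}-x_0^{(i)}|\le\delta,\ |x^{(l)}-x_0^{(l)}|\le\eta\text{ for }l\ne i\}.$$
Fix the coordinates $x'$ other than the $i$-th. Along the corresponding segment of $B(x_0)$, the function $m$ takes each value $y\in[q-\eta,q+\eta]$ at exactly one point $x^{(i)}=\zeta(x',y)$. By the inverse function theorem, $\|\zeta(x',\cdot)\|_{C^p}\le c$.

Take a fixed smooth partition of unity $(\varphi_l)$ with supports in cubes of side $\eta$. Then $G(y)=\sum_l\int\varphi_lf\,I_{\{m\le y\}}\,dx$. If the support of $\varphi_l$ contains no $x_0$ as above, the $l$-th term is constant on $[q-\eta,q+\eta]$. Otherwise the support, within the unit cube, lies in $B(x_0)$. The term then equals $\int F_l(x',\zeta(x',y))\,dx'$, where $F_l(x',\cdot)$ is a primitive of $\pm\varphi_lf$. Hence $\|G\|_{C^p}\le c$. Since $q$ is a value of $m$, at least one box exists, and $|\partial_im|\le C$ on it gives $G'\ge\eta^{d-1}\min f/C$.

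Next,
$$\mathbf P_X\{x\in Q:|m(x)-y|\le v\}\le c\,v\,t^{d-1}\qquad(v>0).$$
For $v>\eta/2$ this is trivial. Otherwise the set is empty or lies in some $B(x_0)$, and we integrate first in direction $i$. Summing over cubes of side $\eta$ gives $\mathbf P\{|Y-y|\le v\}\le cv$. Splitting at the values $|m-y|=2^jb$ yields (6). □

**Lemma 2.** *Let $m\in\mathcal F(p,C)$ and $1<t\le\min\{p,k+1\}$. For $x,z\in[0,1]^d$ with $\|x-z\|\le h$,*
$$|m(x)-m_n(x)|\le cH(x)^t,\qquad|m(x)-m_n(x|z)|\le cH(x)^{t-1}\|x-z\|.$$
*Moreover $\sup_x\mathbf EH(x)^a\le c_ah^a$ for every $a>0$, and $\mathbf P\{\|m-m_n\|_\infty>(h\log n)^t\}\to0$ uniformly in $m$.*

**Proof.** The first two bounds are trivial if $H(x)=2$. Otherwise let $Q$ be the selected cube and $R$ the Taylor polynomial of $m$ at $x$ of degree $\lceil t\rceil-1$. Then $|m-R|\le cH(x)^t$ on $Q$. The polynomial $P_x-R$ is the least squares fit to $m-R$, so it is bounded by $cH(x)^t$ at the $N^d$ nodes, and hence on $Q$. By equivalence of norms its gradient is at most $cH(x)^{t-1}$ on the concentric cube of triple side. On the segment from $x$ to $z$ the gradient of $m-R$ obeys the same bound. Both claims follow, since $m(x)-m_n(x|z)=(m-P_x)(x)-(m-P_x)(z)$.

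A dyadic cube of side $v\in[h,1]$ is not filled with probability at most $N^d\exp(-c(v/h)^d)$. This bounds $\mathbf P\{H(x)>v\}$, and summation over $v$ gives the moments. There are at most $n$ cubes of side $v$, and $d\geq 2$. A union bound therefore gives $\sup_xH(x)\le h(\log n)^{2/3}$ with probability tending to one. □

For $b>0$ we will use
$$|\Phi_b(y-m(x))-\Phi_b(y-v)|\le c\,|m(x)-v|\,\omega_b(x)\qquad(v\in\mathbb R). \tag{7}$$
Indeed, with $e=|m(x)-v|$, the left side vanishes unless $|m(x)-y|\le b+e$. In that case it is at most $c\min\{1,e/b\}\le4c\,e\,\omega_b(x)$. Similarly, for every $\beta>0$,
$$|\Phi_0(y-m(x))-\Phi_0(y-v)|\le(|m(x)-v|+\beta)\,\omega_\beta(x). \tag{8}$$

**Lemma 3.** *Under the assumptions of Lemma 2, for $|y-q|\le\eta/2$ and $0<b\le\eta/2$,*
$$|\mathbf E\Phi_b(y-Y)-G(y)|\le c\,b^t, \tag{9}$$
$$\mathbf E|\hat G_{k,b}(y)-G(y)|^2\le c\left(\frac{h^{2t}}{nb}+b^{2t}\right),\qquad\mathbf E|\hat G_{k,0}(y)-G(y)|^2\le c\,\frac{h^t}n.$$

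**Proof.** We have $\mathbf E\Phi_b(y-Y)=\int K(u)G(y-bu)\,du$, so (9) follows from Lemma 1 and Taylor's theorem. Given the first block, $\hat G_{k,b}(y)$ has mean $\mathbf E\Phi_b(y-Y)$. By (7), Lemma 2 and (6), its expected conditional variance is at most
$$\frac cn\int\mathbf EH(x)^{2t}\,\omega_b(x)^2\,\mathbf P_X(dx)\le c\,\frac{h^{2t}}{nb}.$$
For $b=0$ there is no bias, and we use (8) with $\beta=h^t$. □

Let $E_n=\{|\tilde q_n-q|\le n^{-1/4}\}$. By Lemma 1 and Chebyshev's inequality, $\mathbf P(E_n)\to1$ uniformly on $\mathcal F(p,C)$.

**Lemma 4.** *Let $m\in\mathcal F(p,C)$, $A\ge1$ and $(A+1)w\le\eta/2$. If $E_n$ holds and $|\hat q[\hat G,w]-q|>(A+1)w$, then some $y\in w\mathbb Z$ with $Aw\le|y-q|\le\eta/2$ satisfies*
$$|\hat G(y)-G(y)|\ge|y-q|/c. \tag{10}$$
*For deterministic $w$, this event has probability at most*
$$\frac c{Aw^2}\sup_{|y-q|\le\eta/2}\mathbf E|\hat G(y)-G(y)|^2 .$$

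**Proof.** If the estimate is too small, take $y=\hat q[\hat G,w]\ge q-2n^{-1/4}$, where $\hat G(y)\ge\alpha$. If it is too large, take the grid point $y\in(q+Aw,q+(A+1)w]$, where $\hat G(y)<\alpha$. In both cases Lemma 1 gives (10). For the last claim, apply Markov's inequality at each grid point and use $\sum_{l\ge0}(A+l)^{-2}\le2/A$. □

### 4.2 Proof of Theorem 1

We first bound the cost of changing a function at one sample point while keeping it fixed at the others. Let $B_0=[-1/2,1/2]^d$. For distinct $u,z_1,\dots,z_l\in B_0$, consider the polynomials of degree at most $l$ which equal $1$ at $u$ and vanish at all $z_i$. Let $\Lambda(u;z_1,\dots,z_l)$ be the smallest Euclidean norm of the vector of monomial coefficients of such a polynomial.

**Lemma 5.** *There is $c_1=c_1(d)\ge1$ such that for all $u\in B_0$, $l\ge0$ and $n\ge3$*
$$\int_{B_0^l}\Lambda(u;z_1,\dots,z_l)^2\prod_{i=1}^l I_{\{\|z_i-u\|\ge n^{-2}\}}\,dz_1\cdots dz_l\le c_1^l\,l!\,L_n.$$

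**Proof.** The $\ell^1$-norm of the coefficients is submultiplicative and dominates the Euclidean norm. If a hyperplane meets $B_0$ and has distance $v$ from $u$, the affine function which vanishes on it and equals $1$ at $u$ has $\ell^1$-norm at most $c/v$. With $t_i=\|z_i-u\|$ this gives $\Lambda\le\prod_i(c/t_i)$. The claim follows for $d\ge3$, where $\|z\|^{-2}$ is locally integrable, and for $d=2$, $l\le1$.

Let $d=2$ and $l\ge2$. At the cost of a factor $l(l-1)$ we may assume $t_1\le t_2\le t_i$ for $i\ge3$. Let $\vartheta$ be the angle between $z_1-u$ and $z_2-u$. The line through $z_1$ and $z_2$ has distance
$$t_1t_2|\sin\vartheta|/\|z_1-z_2\|\ge t_1|\sin\vartheta|/2$$
from $u$. Using either this line or two separate factors, we get
$$\Lambda\le\frac{c^l}{t_1\max\{t_2,|\sin\vartheta|\}}\prod_{i\ge3}\frac1{t_i}.$$
Now integrate $\Lambda^2$ in polar coordinates. Each $z_i$ with $i\ge3$ contributes $c\log(2/t_2)$, the angle $\vartheta$ contributes $c/t_2$, and $z_1$ contributes $c\log n$. The integral is therefore at most
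$$c^l\,l(l-1)\log n\int_0^2\big(\log(2/t_2)\big)^{l-2}\,dt_2=2c^l\,l!\log n.\qquad\square$$

**Lemma 6.** *Let $1<s\le p$, let $C$ be sufficiently large and let $\delta>0$. There are $c>0$, numbers $q_n$, and random functions $M_0\in\mathcal F(p,C)\cap\mathcal F(s,C)$ and $M_1\in\mathcal F(s,C)$, depending on $n$ and independent of the $X_i$, with the following properties. With probability tending to one,*
$$q(M_0)\le q_n\quad\text{and}\quad q(M_1)\ge q_n+c\,\Delta_n(p,s).$$
*The distributions of $\mathcal D_n$ under $m=M_0$ and $m=M_1$ have total variation distance at most $\delta+o(1)$.*

**Proof.** The first four steps give the separation $r_n(p,s)$, and the fifth gives $h^{d+s-1}$. For each $n$ we use the construction with the larger of these two values.

*In the first step we construct the functions.* Let $q_0\in(0,1)$ be the $\alpha$-quantile of $X^{(d)}$. Put $f_0=\max f$ and $\ell=1/\lceil(2c_1f_0n)^{1/d}\rceil$, which is of order $h$. Split the layer $\{|x^{(d)}-q_0|\le\ell/2\}$ into $\ell^{1-d}$ cubes $Q_j$ with centres $x_j^*$, and set $u_j(x)=(x-x_j^*)/\ell$.

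Choose smooth functions $\varphi:\mathbb R^d\to[0,1]$ and $\chi:\mathbb R\to[0,1]$. Here $\varphi$ is supported in the interior of $B_0$ and equals $1$ on $[-1/4,1/4]^d$, while $\chi$ is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Let $\xi_{j,\nu}$, $\nu\in\mathbb N_0^d$, be independent with density $\cos^2(\pi v/2)$ on $[-1,1]$, and define
$$M_0(x)=x^{(d)}+h^p\sum_j\varphi(u_j(x))\sum_\nu\xi_{j,\nu}\,u_j(x)^\nu.$$
The power series and each of their derivatives are bounded on $B_0$, uniformly in $\xi$.

Let $G_i$ be the cdf. of $M_i(X)$ given $\xi$, and choose $q_*$ with $\mathbf EG_0(q_*)=\alpha$. Then $|q_*-q_0|\le ch^p$. Put $b=b_n(p,s)$ and $\epsilon=a\,r_n(p,s)$, with $a\in(0,1]$ to be chosen, and define
$$S(v)=\epsilon\,\chi\big((v-q_*)/b\big),\qquad M_1(x)=M_0(x)+S(M_0(x))\sum_j\varphi(u_j(x)).$$

The derivatives of order $i$ of $M_0-x^{(d)}$ are $O(h^{p-i})$, so $\|M_0\|_{C^p}\le c$. Since $b\le h$, the derivatives of order $i\ge1$ of $M_0$ are $O(b^{1-i})$. By the chain rule those of $M_1-M_0$ are $O(\epsilon b^{-i})$. Hence (4) gives $\|M_1-M_0\|_{C^s}\le c\epsilon b^{-s}\le c$. Furthermore $M_i-x^{(d)}\to0$ uniformly, and
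$$\partial_dM_i=1+O(h^{p-1}+b^{s-1})\in[1/2,2]\qquad(i=0,1). \tag{11}$$
So (3) holds, and the functions belong to the stated classes for all large $C$, independently of $a$. Both equal $x^{(d)}$ outside the layer. By (11), $G_0$ and $G_1$ have densities between $\min f/2$ and $2f_0$ on $[0,1]$. In particular $q_*$ exists.

*In the second step we separate the quantiles.* The difference $G_0(q_*)-\mathbf P\{X^{(d)}\le q_*\}$ is a sum of $\ell^{1-d}$ independent terms, each bounded by $ch^p\ell^{d-1}$. Thus, by (4),
$$\frac{\operatorname{Var}G_0(q_*)}{\epsilon^2}\le\frac{c\,h^{2p+d-1}}{\epsilon^2}=\frac{c\,L_nb}{a^2h}\to0 .$$
It follows that $G_0(q_*)=\alpha+o_{\mathbf P}(\epsilon)$ and $q(M_0)=q_*+o_{\mathbf P}(\epsilon)$.

Consider the points $x$ with $q_*-\epsilon<M_0(x)\le q_*$ whose first $d-1$ local coordinates $u_j(x)^{(i)}$ lie in $[-1/4,1/4]$ for some $j$. By (11) they have $\mathbf P_X$-measure at least $c\epsilon$. They satisfy $|x^{(d)}-q_0|\le ch^p+\epsilon\le\ell/4$. Since also $\epsilon\le b/2$, we have $M_1(x)=M_0(x)+\epsilon>q_*$ at these points. As $M_1\ge M_0$ everywhere, $G_1(q_*)\le G_0(q_*)-c\epsilon$. Therefore $q(M_1)\ge q_*+2c_2\epsilon$ with probability tending to one, for some $c_2>0$. Take $q_n=q_*+c_2\epsilon$.

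*In the third step we compare the observations in one cube.* Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Fix a cube containing exactly $k$ distinct sample points $x_1,\dots,x_k$, with local coordinates $u_1,\dots,u_k$. Let $\xi$ be its coefficient sequence and $\Pi$ the law of $\xi$. Write $y_i(\xi)=M_0(x_i)$, which is an affine function of $\xi$.

Let $v_i$ be the coefficient vector attaining $\Lambda_i=\Lambda(u_i;(u_l)_{l\ne i})$, and put
$$\Psi_i(\xi)=\xi+h^{-p}S(y_i(\xi))\,v_i .$$
This map changes $y_i$ into $y_i+\varphi(u_i)S(y_i)=M_1(x_i)$ and leaves the other $y_l$ unchanged. The values of $M_1$ at the sample points are therefore the values of $M_0$ with coefficients $\Psi_k\circ\dots\circ\Psi_1(\xi)$. Measurable maps do not increase $d_H$. By the triangle inequality, the squared distance between the two laws of the observations in this cube is at most
$$k\sum_{i=1}^kd_H^2(\Pi\circ\Psi_i^{-1},\Pi). \tag{12}$$

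Fix $i$ and condition on the coefficients of degree at least $k$, which are not moved. The remaining $D\le k^d$ coefficients have density $R^2$, where
$$R(\xi)=\prod_\nu\cos(\pi\xi_\nu/2)\,I_{[-1,1]}(\xi_\nu)$$
is Lipschitz on $\mathbb R^D$. Let $B=\{\xi:|y_i(\xi)-q_*|\le b\}$. For $t\in[0,1]$ put $\Psi^t(\xi)=\xi+t\,h^{-p}S(y_i(\xi))v_i$. Its Jacobian is
$$\mathcal J_t=1+t\varphi(u_i)S'(y_i)\in[1/2,3/2].$$
The map is an increasing bijection on each line parallel to $v_i$. It is the identity outside $B$, so it maps $B$ onto $B$. A change of variables gives
$$d_H^2=\int\big(R-\sqrt{\mathcal J_1}\,R\circ\Psi^1\big)^2\le2\int_BR^2(\mathcal J_1-1)^2+3\int_B(R\circ\Psi^1-R)^2 .$$
Here $|\mathcal J_1-1|\le c\epsilon/b$. Integrating the derivative of $R$ along $t\mapsto\Psi^t(\xi)$, we obtain
$$\int_B(R\circ\Psi^1-R)^2\le\frac{\epsilon^2\Lambda_i^2}{h^{2p}}\int_0^1\!\!\int_B\|\nabla R(\Psi^t(\xi))\|^2\,d\xi\,dt\le\frac{2\epsilon^2\Lambda_i^2}{h^{2p}}\int_B\|\nabla R\|^2 .$$
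Let $\mu_k$ be the product of $(R^2+\|\nabla R\|^2)\,d\xi$ with the law of the unmoved coefficients. Removing the conditioning, we get
$$d_H^2(\Pi\circ\Psi_i^{-1},\Pi)\le c\,\epsilon^2\left(b^{-2}+h^{-2p}\Lambda_i^2\right)\mu_k\{|M_0(x_i)-q_*|\le b\}, \tag{13}$$
with $c$ independent of $k$. The measure $\mu_k$ does not depend on the sample points. It is carried by sequences in $[-1,1]$ and has mass $1+D\pi^2/4\le ck^d$.

*In the fourth step we average over the design.* With probability at least $1-cn^{2-2d}$ all sample points have mutual distance at least $n^{-2}$. We restrict to this event. Given the design, the observations in different cubes are independent, and those outside the layer agree under both hypotheses. So the squared Hellinger distance of the two conditional laws is at most the sum of (12) over all cubes.

For a cube with $k$ points, there are at most $n^k/k!$ choices of their indices, and the $k$ summands in (12) have equal integrals. In (13) with $i=1$ we integrate first over $x_2,\dots,x_k$, using Lemma 5. We then integrate over $x_1$. By Fubini's theorem and (11),
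$$\sum_j\int_{Q_j}\mu_k\{|M_0(x_1)-q_*|\le b\}\,\mathbf P_X(dx_1)\le c\,k^d\,b .$$
The expected squared distance on our event is thus at most
$$c\,nb\,\epsilon^2\sum_{k\ge1}\frac{k^{d+2}}{k!}(nf_0\ell^d)^{k-1}\left(b^{-2}+h^{-2p}c_1^{k-1}(k-1)!\,L_n\right)\le c\,nb\,\epsilon^2\left(b^{-2}+\tau_n^{-2}\right)\le c\,a^2.$$
Here we used $nf_0\ell^d\le1/(2c_1)$, $b\ge\tau_n$ and $\epsilon^2=a^2\tau_n^2/(nb)$. Total variation is bounded by $d_H$. By Jensen's inequality, the two laws of $\mathcal D_n$ have total variation distance at most $ca+o(1)$. Choose $a$ with $ca\le\delta$.

*In the fifth step we treat the term $h^{d+s-1}$.* Put $t=ah$ and $x^*=(1/2,\dots,1/2,q_0)$, and take
$$M_0(x)=x^{(d)},\qquad M_1(x)=x^{(d)}+t^s\varphi((x-x^*)/t).$$
These functions lie in the stated classes and satisfy $\partial_dM_i\in[1/2,2]$. The data coincide with probability at least $1-f_0a^d$, which exceeds $1-\delta$ for small $a$. As in the second step, a mass of at least $ct^{d-1+s}$ is moved above $q_0$. Hence $q(M_1)\ge q_0+ch^{d+s-1}$, and we take $q_n=q_0$. □

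**Proof of Theorem 1.** Apply Lemma 6 with $s=p$ and $\delta=1/3$. Given an estimate, decide for $M_1$ if $\hat q_n\ge q_n+c\,r_n(p)/2$. The two error probabilities of this test sum to at least $2/3-o(1)$. Apart from an event of vanishing probability, a wrong decision implies $|\hat q_n-q(m)|\ge c\,r_n(p)/2$. A supremum over the class is at least the average under either prior, and the assertion follows. □

### 4.3 Proof of Theorem 2

Let $s_j\le p$ and put $t=\min\{p,s_j+1\}$, which is admissible in Lemma 3. If $b^{(j)}=0$, then $w_j^2=h^{s_j}/n$. Otherwise $b^{(j)}\le h$ and
$$w_j^2=h^{2s_j}/(nb^{(j)})=(b^{(j)})^{2s_j}.$$
In both cases Lemma 3 bounds the mean squared error of the $j$-th estimate of $G$ by $c\,w_j^2h^{t-s_j}$. The constant does not depend on $j$, because only degrees up to $\lceil p\rceil$ occur. Lemma 4 with $A=1$ gives
$$\mathbf P\big(E_n\cap\{|\hat q_{n,j}-q|>2w_j\}\big)\le c\,\big(h^{p-s_j}+h\big). \tag{14}$$

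Fix $A>0$ and let $j_*$ be the largest $j$ with $s_j\le p-A/\log n$. For $j\le j_*$ we have $h^{p-s_j}\le e^{-(A+j_*-j)/d}$. Summing (14), we find that
$$|\hat q_{n,j}-q|\le2w_j\quad\text{for all }j\le j_*$$
outside an event of probability at most $\mathbf P(E_n^c)+c\,e^{-A/d}+c\,h\log n$.

In this case $q$ lies in all intervals with $j\le j_*$. Thus $\hat\jmath\ge j_*$, and the intervals with indices $\hat\jmath$ and $j_*$ intersect. The function $\theta$ is increasing and has Lipschitz constant at most $1$. Therefore
$$|\hat q_n-q|\le2w_{\hat\jmath}+4w_{j_*}\le6w_{j_*}\le6e^{A+1}n^{-\theta(p)}.$$
Let $n\to\infty$ and then $A\to\infty$. □

### 4.4 Proof of Theorem 3

By Lemma 4 it suffices to show $\mathbf E|\tilde G(y)-G(y)|^2\le cw^2$ for $|y-q|\le\eta/2$.

Given the first block, the first three terms of (5) have total mean $\mathbf E\Phi_b(y-Y)$. If $b_n=\tau_n$, then $\bar D$ removes the bias. Its summands vanish for $|Y_i-y|>b$, so its variance is at most $cb/n=c\,r_n(p)^2\,b/b_n$. If $b_n>\tau_n$, the squared bias is at most $cb^{2p}\le c\,r_n(p)^2\,b/b_n$ by (9). These contributions are at most $cw^2$. It remains to bound the expected conditional variances of the second and third terms.

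On the support of $\kappa$, Lemma 2 and (7) give
$$|U(x,z)|\le cH(x)^{p-1}\|x-z\|\,\omega_b(x),\qquad|U(x,z)|+|V(x,z)|\le cH(x)^p\omega_b(x).$$
Put $\Omega(z)=\int\kappa(x,z)\omega_b(x)\,\mathbf P_X(dx)$. By (6), $\int\Omega\,d\mathbf P_X\le c\log n$. In both cases $\kappa\le c\rho^{-d}$. The last bound in (6) then gives $\Omega\le c\,h\rho^{-2}\log n$ in case (a) and $\Omega\le c\rho^{-1}\log n$ in case (b). By the Cauchy–Schwarz inequality and Lemma 2,
$$\frac1n\mathbf E\int\left(\int\kappa\,(|U|+|V|)\,\mathbf P_X(dx)\right)^2\mathbf P_X(dz)\le\frac{c\,h^{2p}}n\int\Omega^2\,d\mathbf P_X\le\frac{c\,h^{2p}}{nb}\left(\frac bh\right)^{\lambda}\log^2n, \tag{15}$$
with $\lambda=1/3$ in case (a) and $\lambda=2/3$ in case (b). This bounds the contribution of the second term of (5).

In case (a), the normalizing integral of $\kappa(x,\cdot)$ is of order $\log(h/\rho)$, uniformly in $x$. By (4) this is of order $\log n$. Hence
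$$\int\kappa(x,z)\|x-z\|\,\mathbf P_X(dz)\le\frac{ch}{\log n},\qquad\int\kappa(x,z)^2\|x-z\|^2\,\mathbf P_X(dz)\le\frac c{\log n}.$$
Given the first block, two summands of $\bar U$ are independent unless they share an index. Pairs sharing only $j$ contribute at most a constant times (15) to the expected variance. Pairs sharing only $i$, and pairs sharing both indices, contribute at most
$$\frac{c\,h^{2p}}{nb\log^2n}\qquad\text{and}\qquad\frac{c\,h^{2p-2}}{n^2b\log n},$$
respectively. Since $nh^2=1$ and $b/h\le h^\gamma$, all these bounds are at most $c\,h^{2p}/(nb\log n)=c\,r_n(p)^2$.

In case (b), the expected conditional variance of $\bar U$ is at most
$$\frac{c\,h^{2p-2}\rho^2}{nb}=\frac{c\,h^{2p}}{nb}\left(\frac bh\right)^{2/3}.$$
Here $h^{2p}/(nb)=L_nr_n(p)^2h^{-\gamma/3}$ and $b/h\le h^\gamma$. Together with (15), the total is at most $c\,r_n(p)^2h^{\gamma/3}\log^3n\le cw^2$. □

### 4.5 Proof of Theorem 4

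(i) Apply Lemma 6 with total variation bound $1/2-\delta$. Under $M_0$, the interval $J_n$ meets $(-\infty,q_n]$ with probability at least $1-\delta-o(1)$. Under $M_1$, it meets $[q_n+c\Delta_n(p,s),\infty)$ with probability at least $1-\delta-o(1)$. The latter event thus has probability at least $1/2-o(1)$ under $M_0$. Both events occur under $M_0$ with probability at least $1/2-\delta-o(1)$, which proves (i).

(ii) *In the first step we bound the length.* On $\mathcal F(p,C)$, Lemma 2 gives
$$\hat\beta\le2(h\log n)^p\le2(\log n)^{p+1/2}\tau_n$$
with probability tending to one. The length bound follows from
$$\hat\beta\big/\sqrt{n\hat b}=\min\left\{(\hat\beta/n)^{1/2},\ (\hat\beta^2/n)^{s/(2s+1)}\right\}.$$

*In the second step we control the errors missed by the test sample.* Let $m\in\mathcal F(s,C)$ and $e=m-m_n$. With probability tending to one,
$$\|e\|_\infty\le(h\log n)^s\qquad\text{and}\qquad\mathbf P_X\{|e|>\hat\beta\}\le\frac{\log n}n. \tag{16}$$
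The first bound is Lemma 2. The second can fail only if all test errors lie strictly below the $(1-\log(n)/n)$-quantile of $|e(X)|$, given the first block. This has probability at most $(1-\log(n)/n)^{n_1}\to0$. We condition on the first and third blocks and assume (16). Then $\hat b$ and $\hat w$ tend to zero uniformly, and both are bounded below by a power of $n$.

By compactness there is $\Gamma=\Gamma(k,d)\ge1$ such that every polynomial $R$ of degree at most $k$ satisfies $|R|\ge(4/\Gamma)\sup_Q|R|$ on at least half of any cube $Q$. Let $\Gamma\hat\beta\le t\le(h\log n)^s$, and let $\rho_t\le h$ be the largest power of two not exceeding $t^{1/s}/\log n$.

On a dyadic cube of side $\rho_t$, the function $e$ differs from a polynomial of degree at most $k$ by at most $c\rho_t^s\le ct/(\log n)^s$. If $|e|\ge t$ somewhere in the cube, it follows that $|e|>t/\Gamma\ge\hat\beta$ on half of it. By (16), the set $\{|e|\ge t\}$ is therefore covered by at most $c\rho_t^{-d}\log(n)/n$ such cubes. Now (6) yields
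$$\int_{\{t\le|e|<2t\}}|e|\,\omega_{\hat b}\,d\mathbf P_X\le\frac{c\,t\log^2n}{n\rho_t}\le\frac{c\,t^{1-1/s}\log^3n}n .$$
Summing over $t=2^j\Gamma\hat\beta$ and using $s>1$, we get
$$\int_{\{|e|\ge\Gamma\hat\beta\}}|e|\,\omega_{\hat b}\,d\mathbf P_X\le c(\log n)^{s+2}\,\frac{h^{s-1}}n\qquad(|y-q|\le\eta/2). \tag{17}$$

*In the third step we prove coverage.* Let $W(X_i)$ be the summands in the definition of $\hat G(y)$. By (7), or by (8) if $\hat b=\hat\beta$,
$$|W|\le c(|e|+\hat\beta)\,\omega_{\hat b}.$$
The part of $W$ on $\{|e|<\Gamma\hat\beta\}$ has second moment at most $c\hat\beta^2/\hat b$ by (6). The first absolute moment of the remaining part is bounded by (17). The bias is zero if $\hat b=\hat\beta$, and otherwise at most $c\hat b^s=c\hat\beta/(n\hat b)^{1/2}$ by (9). Hence, conditionally,
$$\mathbf E|\hat G(y)-G(y)|\le c\,\hat w/\log^2n\qquad(|y-q|\le\eta/2).$$
Apply the first part of Lemma 4 with $A=1$, and Markov's inequality at each grid point. The conditional probability that $E_n$ holds and $q\notin\hat J_n$ is at most
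$$\frac c{\log^2n}\sum_{1\le l\le1/\hat w}\frac1l\le\frac c{\log n}.$$
All bounds are uniform on $\mathcal F(s,C)$, so the coverage probability tends to one uniformly. □
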